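# 1-Lipschitz Network Initialization with Limited Independence: A Sharp Threshold at Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

An Almost-Orthogonal Layer (AOL) or SDP-based Lipschitz Layer (SLL) of width $n$ with independent Generalized Normal weights passes on only a fraction of order $n^{-1/2}$ of the signal variance. This paper determines how far the independence assumption behind this decay can be weakened. Eight-wise independence of the weights forces the $n^{-1/2}$ rate, and seven-wise independence does not. For widths that are powers of two, explicit matrices are constructed in which any seven entries are exactly independent and follow a prescribed distribution. They retain more than $1/6$ of the variance for Uniform weights, and at least $c/\log n$ for Normal weights. For sign weights, the best fraction under $k$-wise independence is $1$ for $k\le3$, exactly $1-1/n+1/n^2$ for $k=4,5$, $2/3+O(1/n)$ for $k=6,7$, and of order $n^{-1/2}$ for $k\ge8$. Once six-wise independence holds, no diagonal rescaling asymptotically exceeds $2/3$.

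## 1. Introduction

Small adversarial perturbations can change the prediction of a deep classifier (Szegedy et al., 2014). A bound on the Lipschitz constant turns the classification margin into a certificate against them (Tsuzuku et al., 2018). AOL (Prach and Lampert, 2022) and SLL (Araujo et al., 2023) enforce such a bound by shrinking each column of the weight matrix according to its inner products with the other columns.

Juston et al. (2025) found that this rescaling is costly at initialization. With independent Normal weights, a square layer multiplies the variance by about $\sqrt{\pi/(2n)}$, and the ReLU then halves it. Changing the scale of the weights has no effect, and changing the shape within the Generalized Normal family affects only the constant. The factor contributed by the linear layer is called its *gain* below.

This paper keeps the distribution of each weight fixed and examines the remaining assumption, independence. The classical variance calculation for a linear layer needs only pairwise independent weights. The decay with width turns out to need exactly eight-wise independence.

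- Every eight-wise independent AOL initialization is shown to have expected gain between $(1-o(1))n^{-1/2}$ and $(\sqrt3+o(1))n^{-1/2}$. An upper bound of the same order holds for every fixed SLL parameter (Theorem 3).
- Seven-wise independent initializations are constructed with expected gain above $1/6$ for Uniform weights, and at least $c_\alpha(\log n)^{-2/\alpha}$ for Generalized Normal weights of shape $\alpha$. The threshold is eight for every symmetric distribution with a finite moment of order greater than four (Theorems 5 and 9).
- Under six-wise independence, a ceiling of $2/3+o(1)$ is derived for all diagonal rescalings, including those optimized after the weights are drawn (Theorem 10).
- For sign weights, the optimal gain is determined for every $k\le7$, up to $O(1/n)$ when $k=6,7$ (Theorem 11).

The seven-wise construction is the main contribution. It shows that no argument based only on the joint distributions of seven weights can establish the decay with width.

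## 2. Related Work

Glorot and Bengio (2010) chose the scale of the weights by tracking variances through the layers, and He et al. (2015) adapted the calculation to the ReLU. Unconstrained networks tolerate considerable dependence. For example, Nait-Saada et al. (2023) recover the usual Gaussian process limit for several structured weight distributions.

Prach and Lampert (2022) introduced AOL and initialized it with identity or orthogonal matrices. These have gain one, but a matrix whose columns are always orthogonal cannot be four-wise independent. Araujo et al. (2023) placed AOL in the family of rescalings $WT^{-1/2}$ with $T$ diagonal and $T\succeq W^TW$. The closest work is Juston et al. (2025), who compute the Normal gain by replacing the mean of a ratio with a ratio of means, and confirm the value by simulation. Juston et al. (2026) carry out a related analysis for LDLT layers. Both assume mutual independence, and neither is used in the proofs below.

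Limited independence has been studied for random graphs by Alon and Nussboim (2008) and for Boolean functions by Benjamini et al. (2012). The latter use the classical moment-problem method that appears in Section 6. The upper bound in Section 4 adapts the fourth moment method (Berger, 1997). A single sum of three-wise independent variables can be far from Normal, even with a prescribed marginal (Boglioni Beaulieu et al., 2021; see also Raič, 2025). Pass and Spektor (2017) use three-wise independent signs whose sum vanishes with probability $1-1/n$, and the five-wise example in Section 6 is a matrix analogue of theirs. The additional difficulty here is that the $\binom n2$ column inner products must be controlled together, while every set of seven entries remains exactly independent.

Several ingredients of Section 5 are known from other settings. Iman and Conover (1982) reorder samples to create dependence without changing marginals. Multiply transitive groups are a standard source of $k$-wise independent permutations (see Alon and Lovett, 2013), and random affine maps of digits are used to scramble digital nets (Matoušek, 1998). Steinberg and Lin (2006) build orthogonal Latin hypercubes by writing equally spaced levels as combinations of two-level columns.

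## 3. Feed Forward Variance With Dependent Weights

Let $W\in\mathbb R^{n\times n}$, $n\ge2$, have columns $w_1,\dots,w_n$. Write $S_i=\|w_i\|^2$ and $Z_{ij}=\langle w_i,w_j\rangle$. For a positive vector $q$, the SLL weight is

$$
\bar W=WT^{-1/2},\qquad T=\operatorname{diag}\Big(\sum_{j=1}^n|Z_{ij}|\,\frac{q_j}{q_i}\Big),
$$

where zero columns remain zero. It satisfies $T\succeq W^TW$, and any diagonal $T$ with this property gives $\|\bar W\|\le1$ in operator norm (Araujo et al., 2023, Theorems 1 and 3). Unless stated otherwise $q_i=1$, which is AOL and is the initial value used by Juston et al. (2025). The gain is

$$
\gamma(W)=\frac1n\|\bar W\|_F^2=\frac1n\sum_{i=1}^n\frac{S_i}{T_{ii}},\qquad 0\le \frac{S_i}{T_{ii}}\le1,
$$

with the convention $0/0=0$. The following conventions are also used.

- The weight distribution $\mu$ is symmetric and has fourth moment $\kappa<\infty$. Its variance is one, which loses nothing because $\bar W$ is scale invariant.
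- $W$ is *$k$-wise independent* if every set of at most $k$ entries is IID with law $\mu$. The supremum of $\mathbb E\gamma(W)$ over such matrices is denoted $g_k(n)$.
- $W$ is *balanced* if its law is invariant under signed permutations of the rows and of the columns.
- The positive constants $c,C$ depend only on $\mu$ and may change between lines.

Applying independent uniform signed permutations on both sides balances any $W$. This preserves $k$-wise independence and the gain, so every example below may be taken balanced. In that case $\mathbb E\gamma$ is $n$ times the variance of an entry of $\bar W$, the quantity studied by Juston et al. (2025). Their recursion, which extends that of He et al. (2015), remains exact without independence inside a layer.

**Theorem 1.** *Let $W_1,\dots,W_L$ be independent and balanced, with $\mathbb E\gamma(W_l)=g$. Let the biases $b_l\sim N(0,\beta I)$, $\beta>0$, be independent of each other and of the weights. For a fixed input $x$, set $y_1=\bar W_1x+b_1$ and $y_l=\bar W_l\sigma(y_{l-1})+b_l$, where $\sigma$ is the ReLU. Then*

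$$
\mathbb E\|y_l\|^2=\frac g2\,\mathbb E\|y_{l-1}\|^2+n\beta,\qquad
\frac1n\,\mathbb E\Big\|\frac{\partial y_L}{\partial x}\Big\|_F^2=g\Big(\frac g2\Big)^{L-1}.
$$

*Proof.* The matrix $\mathbb E[\bar W_l^T\bar W_l]$ commutes with all signed permutations and has trace $ng$, so it equals $gI$. Let $J_l=\partial y_l/\partial x$, and let $\Delta_l$ be the diagonal indicator matrix of the positive coordinates of $y_l$. Almost surely no coordinate is zero. Conditioning on the earlier layers gives

$$
\mathbb E\|y_l\|^2=g\,\mathbb E\|\Delta_{l-1}y_{l-1}\|^2+n\beta,\qquad
\mathbb E\|J_l\|_F^2=g\,\mathbb E\|\Delta_{l-1}J_{l-1}\|_F^2 .
$$

Negating $(W_{l-1},b_{l-1})$ preserves the joint law, negates $y_{l-1}$ and $J_{l-1}$, and exchanges $\Delta_{l-1}$ with $I-\Delta_{l-1}$. Hence $\Delta_{l-1}$ halves both expectations. Finally, $\mathbb E\|J_1\|_F^2=ng$. ∎

Forward and backward propagation therefore reduce to the single number $\mathbb E\gamma$.

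## 4. Transformed Weight Variance Under Eight-Wise Independence

### 4.1 Lower bound

The following estimate is used again in Section 5.

**Lemma 2.** *If $W$ is pairwise independent and $\mathbb E|Z_{ij}|\le M$ for all $i\ne j$, then*

$$
\mathbb E\gamma\ge\Big(1+\frac{\kappa-1}{n}\Big)^{-1}\Big(1+\frac{n-1}{n}M\Big)^{-1}.
$$

*Proof.* Hölder's inequality, applied to $S_i=(S_i/T_{ii})^{1/3}\,T_{ii}^{1/3}\,(S_i^2)^{1/3}$, gives

$$
n^3\le\mathbb E[S_i/T_{ii}]\;\mathbb ET_{ii}\;\mathbb ES_i^2 .
$$

Here $\mathbb ET_{ii}\le n+(n-1)M$ and $\mathbb ES_i^2=n^2+(\kappa-1)n$. ∎

### 4.2 Upper bound

**Theorem 3.** *If $W$ is eight-wise independent, then*

$$
n^{-1/2}-Cn^{-1}\;\le\;\mathbb E\gamma\;\le\;\sqrt3\,n^{-1/2}+Cn^{-2/3}.
$$

*For SLL with any positive $q$ chosen independently of $W$, one has $\mathbb E\gamma\le Cn^{-1/2}$.*

*Proof.* For distinct $i,j,l$,

$$
\mathbb EZ_{ij}^2=n,\qquad \mathbb EZ_{ij}^4=3n(n-1)+\kappa^2n,\qquad \mathbb E[Z_{ij}^2Z_{il}^2]=n^2+(\kappa-1)n. \tag{1}
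$$

Indeed, each monomial involves at most eight entries, each to a power at most four, so the expectations equal their IID values. Lemma 2 with $M=\sqrt n$ gives the lower bound.

Fix $i$ and a probability vector $p=(p_j)_{j\ne i}$, and put $A_r=\sum_{j\ne i}p_j|Z_{ij}|^r$. By (1) and $\|p\|_\infty\ge1/n$,

$$
\mathbb EA_2=n,\qquad \operatorname{Var}A_2\le(\kappa-1)n+\|p\|_\infty\,\mathbb EZ_{ij}^4\le C\|p\|_\infty n^2 .
$$

For $0<\varepsilon\le1/2$, the inequalities of Chebyshev and Hölder give

$$
\mathbb P[A_2<(1-\varepsilon)n]\le\frac{C\|p\|_\infty}{\varepsilon^2},\qquad A_2^{3/2}\le A_1A_4^{1/2}. \tag{2}
$$

Suppose $T_{ii}\ge\lambda A_1$ for a deterministic $\lambda>0$. On the exceptional event in (2), bound $S_i/T_{ii}$ by one. On its complement, use the second inequality in (2) together with $\mathbb E[S_iA_4^{1/2}]\le(\mathbb ES_i^2\,\mathbb EA_4)^{1/2}$. This yields

$$
\mathbb E\frac{S_i}{T_{ii}}\le\frac{\sqrt{3n}\,(1+C/n)}{\lambda(1-\varepsilon)^{3/2}}+\frac{C\|p\|_\infty}{\varepsilon^2}. \tag{3}
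$$

For AOL, taking $p$ uniform, $\lambda=n-1$ and $\varepsilon=n^{-1/6}/2$ proves the upper bound.

For SLL, condition on $q$ and order it so that $q_1\ge\dots\ge q_n$. Set $s=\lfloor\sqrt n\rfloor$, $r_j=\min(q_j,q_s)$ and $R=\sum_jr_j$. If $i>s$, then $r_i=q_i$ and $R-r_i\ge sq_s\ge r_i$. Thus $p_j=r_j/(R-r_i)$ satisfies $\|p\|_\infty\le1/s$, and (3) applies with $\lambda=R/(2r_i)$ and $\varepsilon=1/2$. Bounding each of the first $s$ terms by one gives

$$
n\,\mathbb E\gamma\le s+\sum_{i>s}\Big(\frac{C\sqrt n\,r_i}{R}+\frac Cs\Big)\le C\sqrt n. \qquad ∎
$$

### 4.3 Complete network

The network decays even when its layers are not balanced.

**Theorem 4.** *Suppose $\mu$ has a finite eighth moment. Let the layers be independent of one another, with each layer eight-wise independent. For any 1-Lipschitz activations and any biases independent of the weights,*

$$
\mathbb E\|y_L(x)-y_L(x')\|^2\le(Cn^{-1/6})^L\,\|x-x'\|^2 .
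$$

*Proof.* By conditioning, it suffices to show that $\mathbb E\|\bar Wv\|^2\le Cn^{-1/6}$ for a fixed unit vector $v$.

With $p$ uniform, call $i$ *good* if $A_2\ge n/2$ and $A_4\le n^{13/6}$. By (1), (2) and Markov's inequality, each index fails to be good with probability at most $Cn^{-1/6}$. By (2), a good index has $T_{ii}\ge cn^{17/12}$.

Expand $\mathbb E\operatorname{tr}[(W^TW)^4]$ over closed walks of length eight in the complete bipartite graph on rows and columns. A walk contributes only if it repeats every edge it uses, and then it visits at most five vertices. The expectation is therefore at most $Cn^5$, so $\mathbb E\|W\|^2\le Cn^{5/4}$. Splitting $v$ by its coordinates and using $\|\bar W\|\le1$ gives

$$
\|\bar Wv\|^2\le Cn^{-17/12}\|W\|^2+2\sum_{i\text{ not good}}v_i^2 .
$$

Both terms have expectation at most $Cn^{-1/6}$. ∎

## 5. Seven-Wise Independent Generalized Normal Initialization

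### 5.1 Construction

Let $n=2^m\ge4$, and identify $\{0,\dots,n-1\}$ with $\mathbb F_2^m$ through binary digits. Draw the following objects independently.

- One uniformly random bijection $\theta$ from the rows to $\mathbb F_2^m$, shared by all columns.
- For each column $j$, an IID sample of size $n$ from $\mu$, sorted as $f_j(0)\le\dots\le f_j(n-1)$.
- For each column $j$, a uniformly random invertible affine map $\rho_j$ of $\mathbb F_2^m$.

The weight matrix is

$$
W_{aj}=f_j\big(\rho_j(\theta(a))\big). \tag{4}
$$

If the $\rho_j$ were uniform over all permutations, this would be the usual IID initialization. Only the arrangement of the values inside each column has been changed.

**Theorem 5.** *The matrix (4) is seven-wise independent.*

*Proof.* A sorted IID sample, read in an independent uniformly random order, is IID. In particular, each whole column is IID, because $\rho_j\circ\theta$ is a uniform bijection independent of $f_j$.

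Any three distinct points of $\mathbb F_2^m$ are affinely independent. Hence $\rho_j$ sends them to a uniformly random ordered triple of distinct points. Conditionally on $\theta$, the columns are therefore independent, and any three entries of one column are IID with law $\mu$.

Now choose seven positions. At most one column contains four or more of them. Call it $j_0$, choosing $j_0$ arbitrarily if there is no such column. Conditionally on $(\theta,f_{j_0},\rho_{j_0})$, the chosen entries outside column $j_0$ are IID with law $\mu$. They are thus independent of column $j_0$, which is itself IID. ∎

### 5.2 Inner product of two columns

For $h:\mathbb F_2^m\to\mathbb R$, write the Walsh expansion as $h=\sum_t\hat h(t)\chi_t$, where $\chi_t(u)=(-1)^{t\cdot u}$. Inner products are unnormalized sums, so $\|h\|^2=n\sum_t\hat h(t)^2$. The norm

$$
\|h\|_{\mathcal A}=\sum_t|\hat h(t)|
$$

is translation invariant and submultiplicative.

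**Lemma 6.** *If $f$ and $h$ each sum to zero and $\rho$ is a uniform invertible affine map, then*

$$
\mathbb E\langle f,h\circ\rho\rangle^2=\frac{\|f\|^2\|h\|^2}{n-1},\qquad
\mathbb E|\langle f,h\circ\rho\rangle|\le\frac{n}{n-1}\|f\|_{\mathcal A}\|h\|_{\mathcal A}.
$$

*Proof.* Write $\rho(u)=Gu+v$, with $G$ and $v$ independent and uniform. Then

$$
\langle f,h\circ\rho\rangle=n\sum_{t\ne0}\hat h(t)\,\hat f(G^Tt)\,\chi_t(v).
$$

For $t\neq0$, the vector $G^Tt$ is uniform among the $n-1$ nonzero vectors. Orthonormality of the $\chi_t(v)$ gives the identity, and the triangle inequality gives the bound. ∎

Define the mean sorted sample and its total variance by

$$
\phi(r)=\mathbb Ef_j(r),\qquad D=\sum_r\operatorname{Var}f_j(r)=n-\|\phi\|^2 .
$$

The function $\phi$ sums to zero. For $i\ne j$, the map $\rho=\rho_j\rho_i^{-1}$ is uniform, and

$$
Z_{ij}=\langle f_i,f_j\circ\rho\rangle=\langle\phi,\phi\circ\rho\rangle+Y_{ij},\qquad \mathbb E[Y_{ij}\mid\rho]=0. \tag{5}
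$$

Theorem 5 gives $\mathbb EZ_{ij}^2=n$. The two terms in (5) are orthogonal, so Lemma 6 yields

$$
\mathbb EY_{ij}^2=n-\frac{(n-D)^2}{n-1}=2D-1-\frac{(D-1)^2}{n-1}\le2D-1 .
$$

Consequently,

$$
\mathbb E|Z_{ij}|\le M:=\frac{n}{n-1}\|\phi\|_{\mathcal A}^2+\sqrt{2D-1}. \tag{6}
$$

This is how the decay is avoided. The second moment of $Z_{ij}$ has its IID value $n$, but for the distributions below it comes almost entirely from rare coincidences of Walsh frequencies. AOL sums absolute values, to which these rare events contribute little.

### 5.3 Sorted samples

Call $\mu$ *unimodal* if it has a density that is non-increasing on $[0,\infty)$. This includes the Uniform distribution and every Generalized Normal distribution, whose density is proportional to $e^{-|x/a|^\alpha}$ with $\alpha>0$. For IID $X_1,\dots,X_n$ with law $\mu$, put

$$
B^2=\mathbb E\max_{i\le n}X_i^2\;\ge1 .
$$

**Lemma 7.** *A non-negative, non-decreasing, convex sequence $\psi$ on $\{0,\dots,n-1\}$ satisfies $\|\psi\|_{\mathcal A}\le2\psi(n-1)$.*

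*Proof.* Such a sequence is a non-negative combination of the constant $1$ and the ramps $(r-t)_+$ with $0\le t\le n-2$. It is enough to treat one ramp.

Its support $\{t+1,\dots,n-1\}$ splits, by the binary expansion of its length, into dyadic intervals of distinct lengths that increase from left to right. On each such interval $I$, the ramp is therefore at most $2|I|$.

The indicator of $I$ is a product of factors $(1\pm(-1)^{r_b})/2$ over the high digits $r_b$, so its $\mathcal A$-norm is one. On $I$, the ramp has the form $a_*+\sum_ba_b(-1)^{r_b}$, summed over the low digits. The $\mathcal A$-norm of this expression is $|a_*|+\sum_b|a_b|$, which equals its largest absolute value.

The part of the ramp on $I$ thus has norm at most $2|I|$. Summing over $I$ gives $2(n-1-t)$, twice the value of the ramp at $n-1$. ∎

The next proof uses the Poincaré inequality for the Beta distribution. If $U\sim\mathrm{Beta}(a,b)$ and $h$ is Lipschitz, then

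$$
\operatorname{Var}h(U)\le\frac{1}{a+b}\,\mathbb E\big[U(1-U)h'(U)^2\big]. \tag{7}
$$

This is the spectral gap of the Jacobi operator (Bakry et al., 2014). Its application to order statistics follows Bobkov and Ledoux (2019).

**Lemma 8.** *If $\mu$ is unimodal, then $\|\phi\|_{\mathcal A}\le4B$ and $D\le40eB^2$.*

*Proof.* Let $Q$ be the quantile function of $\mu$ and set $\eta=\max(-Q,0)$. By unimodality, $\eta$ is convex and non-increasing on $(0,1)$. By symmetry, $Q(u)=\eta(1-u)-\eta(u)$. Represent the sorted sample as $Q(U_r)$, where $U_0<\dots<U_{n-1}$ are uniform order statistics.

Put $\psi(r)=\mathbb E\eta(1-U_r)$. This sequence is non-negative and non-decreasing, with $\psi(n-1)\le B$. Given $U_{r-1}$ and $U_{r+1}$, the point $U_r$ is uniform between them. Convexity of $\eta$ therefore gives $2\psi(r)\le\psi(r-1)+\psi(r+1)$. Moreover $\phi(r)=\psi(r)-\psi(n-1-r)$, and $r\mapsto n-1-r$ is a translation of $\mathbb F_2^m$. Lemma 7 now gives the first claim.

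For the second claim, symmetry gives $D\le4\sum_r\operatorname{Var}\eta(U_r)$. The density of $U_0$ is at least $n/e$ on $[0,1/n]$, and $\mathbb E\eta(U_0)^2\le B^2$. Hence

$$
n\int_0^{1/n}\eta(u)^2\,du\le eB^2,\qquad \eta\big(\tfrac1{2n}\big)^2\le2eB^2 .
$$

Split $\eta=\eta_0+\eta_1$ with $\eta_0=\min(\eta,\eta(1/n))$. The densities of the $U_r$ sum to $n$, so

$$
\sum_r\mathbb E\eta_1(U_r)^2\le eB^2 .
$$

For almost every $u\ge1/n$, convexity gives $u|\eta'(u)|\le2\eta(u/2)\le2\eta(\frac1{2n})$. Since $\eta_0$ is Lipschitz and $U_r\sim\mathrm{Beta}(r+1,n-r)$, inequality (7) gives

$$
\sum_r\operatorname{Var}\eta_0(U_r)\le\int_{1/n}^1u\,\eta'(u)^2\,du\le2\eta\big(\tfrac1{2n}\big)\,\eta\big(\tfrac1n\big)\le4eB^2 .
$$

Thus $\sum_r\operatorname{Var}\eta(U_r)\le2(4e+e)B^2$, which proves the claim. ∎

### 5.4 Variance bounding

**Theorem 9.** *For $n=2^m\ge4$, the seven-wise independent matrix (4) satisfies the following.*

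1. *If $\mu$ is Uniform, then $\mathbb E\gamma\ge1/(4+\sqrt3)>1/6$.*
2. *If $\mu$ is unimodal, then $\mathbb E\gamma\ge c/B^2$ and $\operatorname{Var}\gamma\le CB^4/n$.*
3. *For every $\mu$, one has $\mathbb E\gamma\ge c/(B\log n)^2$.*

*Proof.* **Part 1.** For the Uniform law on $[-\sqrt3,\sqrt3]$,

$$
\phi(r)=\sqrt3\,\frac{2r-(n-1)}{n+1}=-\frac{\sqrt3}{n+1}\sum_{b=0}^{m-1}2^b(-1)^{r_b}.
$$

Therefore $\|\phi\|_{\mathcal A}=\sqrt3\,(n-1)/(n+1)$ and $D=2n/(n+1)$. By (6), $\mathbb E|Z_{ij}|\le M_0:=3+\sqrt3$. Since $\kappa=9/5$ and $M_0\ge4$, the denominator in Lemma 2 is

$$
\Big(1+\frac4{5n}\Big)\Big(1+M_0-\frac{M_0}{n}\Big)\le1+M_0 .
$$

**Part 2.** Lemma 8 shows that the quantity $M$ in (6) is at most $37B^2$. Lemma 2 then bounds the mean.

For the variance, note that $\gamma$ does not depend on $\theta$. It is a function of the independent pairs $(f_j,\rho_j)$. Let $\gamma^{(j)}$ be obtained by deleting column $j$ from every sum while keeping the factor $1/n$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

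$$
\operatorname{Var}\gamma\le\sum_j\mathbb E(\gamma-\gamma^{(j)})^2 .
$$

For $i\ne j$, the deletion changes $S_i/T_{ii}$ by at most $\min(1,|Z_{ij}|/S_i)$. Hence

$$
n\,|\gamma-\gamma^{(j)}|\le1+\#\{i:S_i<n/2\}+\frac2n\sum_{i\ne j}|Z_{ij}| .
$$

The events $S_i<n/2$ are independent and have probability at most $4\kappa/n$, so their count has second moment at most $C$. Given $(f_j,\rho_j)$, the $Z_{ij}$ with $i\ne j$ are IID and each $\rho_j\rho_i^{-1}$ is still uniform. By (5) and conditional Jensen, the conditional mean of $|Z_{ij}|$ has $L^2$ norm at most $M$. Thus

$$
\mathbb E\Big(\sum_{i\ne j}|Z_{ij}|\Big)^2\le n^2(1+M^2),
$$

and $\operatorname{Var}\gamma\le C(1+M^2)/n\le CB^4/n$.

**Part 3.** A sorted sample $f$ is a constant plus a non-negative combination of indicators of intervals $\{t,\dots,n-1\}$, with total coefficient $f(n-1)-f(0)$. Each such interval is a disjoint union of at most $m$ dyadic intervals. If $\bar f$ denotes the sample mean, it follows that

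$$
\mathbb E\|f-\bar f\|_{\mathcal A}\le m\,\mathbb E[f(n-1)-f(0)]\le2mB .
$$

Apply Lemma 6 to the two centered samples. The sample means add the term $n\bar f_i\bar f_j$ to $Z_{ij}$, and its expected absolute value is at most one. Therefore $\mathbb E|Z_{ij}|\le\frac43(2mB)^2+1$, and Lemma 2 applies. ∎

For the Generalized Normal distribution, a union bound on the tails gives $B^2\le C_\alpha(\log n)^{2/\alpha}$. By Part 2 and Chebyshev's inequality,

$$
\gamma\ge c_\alpha(\log n)^{-2/\alpha}
$$

in expectation and with probability tending to one. The bound is $c/\log n$ for Normal weights and $c/\log^2n$ for Laplace weights. For truncated Normal weights, Part 2 gives a constant.

If $\mu$ has a finite moment of order $p>4$, then $B^2\le Cn^{2/p}$. Part 3 and Theorem 3 then give $g_7(n)/g_8(n)\to\infty$. The threshold is therefore eight for every such distribution.

At the width $n=8192$ simulated by Juston et al. (2025), their Normal formula gives a gain of about $0.014$. The seven-wise Uniform gain exceeds $0.174$ in expectation, and by Theorem 1 this ratio compounds at every layer.

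**Other widths.** The proofs of Theorem 5 and of (6) do not use the number of columns. For general $n$, stack independent copies of (4) whose heights are the powers of two in the binary expansion of $n$, using IID rows for heights one and two. The stack is seven-wise independent, and the bounds on $\mathbb E|Z_{ij}|$ add. The lower bounds on $\mathbb E\gamma$ therefore hold at every width, with a further loss of at most a factor $O(\log n)$.

## 6. Exact Bounds for Sign Initialization

### 6.1 Upper bound

In this subsection, $T$ may be any diagonal matrix with $T\succeq W^TW$, chosen as a function of $W$. This includes spectral normalization and SLL with an optimized $q$. *Sign weights* are those with $\mu$ uniform on $\{-1,1\}$.

**Theorem 10.** *For every such rescaling, the following hold.*

1. *If $W$ is six-wise independent and $\mu$ has a finite sixth moment, then $\mathbb E\gamma\le\frac23+Cn^{-1/2}$.*
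2. *For six-wise independent signs, $\mathbb E\gamma\le\frac23+\frac{n+2}{9n^2}$.*
3. *For four-wise independent signs, $\mathbb E\gamma\le1-\frac1n+\frac1{n^2}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $WW^T/n$. Let $\Pi$ project onto the eigenspaces with eigenvalue greater than one. Since $\|\bar W\|\le1$, one has $\|\Pi\bar W\|_F^2\le\operatorname{rank}\Pi$. Since $T_{ii}\ge S_i\ge\|(I-\Pi)w_i\|^2$,

$$
\frac{\|(I-\Pi)w_i\|^2}{T_{ii}}\le\frac{\|(I-\Pi)w_i\|^2}{n}+\Big(1-\frac{S_i}{n}\Big)_+ .
$$

Adding these bounds gives

$$
\gamma\le\frac1n\sum_i\min(\lambda_i,1)+\frac1n\sum_i\Big(1-\frac{S_i}{n}\Big)_+ . \tag{8}
$$

The last term has expectation at most $\sqrt{(\kappa-1)/n}$, which is zero for signs.

Put $\tau_r=\frac1n\mathbb E\operatorname{tr}[(W^TW/n-I)^r]$. Under $2r$-wise independence this equals its IID value. For distinct $i,j,l$, one has $\mathbb E[Z_{ij}Z_{jl}Z_{li}]=n$ and $\mathbb E[(S_i-n)Z_{ij}^2]=(\kappa-1)n$. Expanding the traces, with $X\sim\mu$, gives

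$$
\tau_1=0,\qquad\tau_2=\frac{n+\kappa-2}{n},\qquad
\tau_3=\frac{(n-1)(n-2)+3(n-1)(\kappa-1)+\mathbb E(X^2-1)^3}{n^2}.
$$

For $x\ge0$,

$$
\min(x,1)\le1+\frac{(x-1)(x-3)^2}{9}.
$$

This is clear for $x\ge1$, and on $[0,1]$ it follows from $(x-3)^2\le9$. The first term of (8) therefore has expectation at most $1+(\tau_3-4\tau_2)/9$. Substitution proves Parts 1 and 2.

For signs, the eigenvalues lie in $[0,n]$, where $\min(x,1)\le x-x(x-1)/n$. Hence $\mathbb E\gamma\le1-\tau_2/n$, which is Part 3. ∎

### 6.2 Exact bound

Plain AOL matches these bounds.

**Theorem 11.** *Let $n\ge8$ be the order of a Hadamard matrix, for example a power of two. For sign weights,*

$$
g_k(n)=1\quad(k\le3),\qquad g_4(n)=g_5(n)=1-\frac1n+\frac1{n^2},
$$

$$
\frac23+\frac1{3n^2}\le g_7(n)\le g_6(n)\le\frac23+\frac{n+2}{9n^2}.
$$

*Proof.* By Theorem 10, only the examples are needed. Draw a random partition of the columns into blocks. Fill each block with copies of one column of a Hadamard matrix, using different columns for different blocks, and balance the result. A column in a block of size $s$ has $S_i/T_{ii}=1/s$. Thus $n\gamma$ is the number of blocks.

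A sign matrix is $k$-wise independent exactly when every product of between one and $k$ distinct entries has mean zero. View the entries as edges between rows and columns. The random signs make the mean zero unless all degrees are even. A bipartite graph with even degrees is an edge-disjoint union of cycles of even length at least four. If it has between one and seven edges, it is a single 4-cycle or a single 6-cycle.

By permutation invariance, all 4-cycle products have the same mean $c_4$, and all 6-cycle products have the same mean $c_6$. Let $P_s$ be the probability that $s$ given columns share a block. Expanding the inner products gives

$$
n^2P_2=\mathbb EZ_{12}^2=n+n(n-1)c_4,
$$

$$
n^3P_3=\mathbb E[Z_{12}Z_{23}Z_{31}]=n+3n(n-1)c_4+n(n-1)(n-2)c_6 .
$$

The matrix is therefore always three-wise independent. It is five-wise independent if $P_2=1/n$, and seven-wise independent if in addition $P_3=1/n^2$.

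For $k\le3$, use singleton blocks. For $k=5$, use a single block with probability $1/n$ and singletons otherwise. The expected gain is $1-1/n+1/n^2$.

For $k=7$, use $N_2$ blocks of size two, $N_3$ blocks of size three, and singletons elsewhere. Obtain $N_2$ and $N_3$ by randomly rounding to adjacent integers so that

$$
\mathbb EN_2=\frac{n-1}{n},\qquad\mathbb EN_3=\frac{(n-1)(n-2)}{6n}.
$$

These blocks occupy at most $2+3\lceil n/6\rceil\le n$ columns, and

$$
P_2=\frac{2\,\mathbb EN_2+6\,\mathbb EN_3}{n(n-1)}=\frac1n,\qquad
P_3=\frac{6\,\mathbb EN_3}{n(n-1)(n-2)}=\frac1{n^2}.
$$

The expected gain is $1-(\mathbb EN_2+2\,\mathbb EN_3)/n=\frac23+\frac1{3n^2}$. ∎

## 7. Conclusion

The mutual independence assumed in the decay analysis of AOL and SLL layers can be weakened to eight-wise independence and no further. For widths $n=2^m\ge8$, the best expected gain $g_k(n)$ is as follows.

| Weights | $k=4,5$ | $k=6,7$ | $k\ge8$ |
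|---|---|---|---|
| Signs | $1-\frac1n+\frac1{n^2}$ | $\frac23+O(\frac1n)$ | $\Theta(n^{-1/2})$ |
| Uniform | above $\frac16$ | between $\frac16$ and $\frac23+o(1)$ | $\Theta(n^{-1/2})$ |
| Generalized Normal | at least $c_\alpha(\log n)^{-2/\alpha}$ | between $c_\alpha(\log n)^{-2/\alpha}$ and $\frac23+o(1)$ | $\Theta(n^{-1/2})$ |

The examples remove the polynomial dependence on width from both the forward and the backward decay. They do not remove the factor $1/2$ that the ReLU contributes in Theorem 1, and no claim is made about training.

Two questions remain open. The first is whether the logarithmic loss is necessary for Normal weights. The second is how much independence forces the gain to vanish when the SLL parameter $q$ is optimized after the weights are drawn.

## References

Alon, N., Lovett, S., 2013. Almost $k$-wise vs. $k$-wise independent permutations, and uniformity for general group actions. *Theory of Computing* 9.

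Alon, N., Nussboim, A., 2008. $k$-wise independent random graphs. *FOCS*. arXiv:0804.1268.

Araujo, A., Havens, A., Delattre, B., Allauzen, A., Hu, B., 2023. A unified algebraic perspective on Lipschitz neural networks. *ICLR*. arXiv:2303.03169.

Bakry, D., Gentil, I., Ledoux, M., 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Benjamini, I., Gurel-Gurevich, O., Peled, R., 2012. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Berger, B., 1997. The fourth moment method. *SIAM Journal on Computing* 26.

Bobkov, S., Ledoux, M., 2019. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261.

Boglioni Beaulieu, G., Lafaye de Micheaux, P., Ouimet, F., 2021. Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. arXiv:2104.02292.

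Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Glorot, X., Bengio, Y., 2010. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*.

He, K., Zhang, X., Ren, S., Sun, J., 2015. Delving deep into rectifiers. *ICCV*.

Iman, R.L., Conover, W.J., 1982. A distribution-free approach to inducing rank correlation among input variables. *Communications in Statistics: Simulation and Computation* 11.

Juston, M.F.R., Sreenivas, R.S., Norris, W.R., Soylemezoglu, A., Nottage, D., 2025. 1-Lipschitz network initialization for certifiably robust classification applications: A decay problem. arXiv:2503.00240.

Juston, M.F.R., Sreenivas, R.S., Nottage, D., Soylemezoglu, A., 2026. LDLT $\mathcal L$-Lipschitz network weight parameterization initialization. arXiv:2601.08253.

Matoušek, J., 1998. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity* 14.

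Nait-Saada, T., Naderi, A., Tanner, J., 2023. Beyond IID weights: sparse and low-rank deep neural networks are also Gaussian processes. arXiv:2310.16597.

Pass, B., Spektor, S., 2017. On Khintchine type inequalities for $k$-wise independent Rademacher random variables. arXiv:1708.08775.

Prach, B., Lampert, C.H., 2022. Almost-orthogonal layers for efficient general-purpose Lipschitz networks. *ECCV*. arXiv:2208.03160.

Raič, M., 2025. A completion of counterexamples to the classical central limit theorem for pair- and triplewise independent and identically distributed random variables. arXiv:2504.04620.

Steinberg, D.M., Lin, D.K.J., 2006. A construction method for orthogonal Latin hypercube designs. *Biometrika* 93.

Szegedy, C., et al., 2014. Intriguing properties of neural networks. *ICLR*.

Tsuzuku, Y., Sato, I., Sugiyama, M., 2018. Lipschitz-margin training. *NeurIPS*.
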